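# Almost Sure Reachability of Polyhedral Targets in Stabilizable Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target is almost surely reachable if the state of a stochastic system enters it with probability one, wherever the system starts. For linear systems with additive noise, Kordabad, Majumdar, Motwani and Soudjani characterized this property for bounded neighborhoods of the origin. In the critical case they required an invertible noise matrix and a finite third moment. We assume only that the noise is i.i.d., with zero mean, finite variance and a support containing a ball around the origin. For bounded open targets, we obtain a characterization valid for all system and noise matrices. Our main results concern stabilizable systems and finite unions of open polyhedra, bounded or not. If the spectral radius is at most one, a polyhedron containing the origin is almost surely reachable exactly when an explicit integer index is at most two. The index compares the recession cone of the target with the Jordan structure of the system. We extend the characterization to unstable systems in which every non-semisimple eigenvalue outside the unit disc has a positive real power, and show that this restriction cannot be dropped.

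## I. Introduction

Whether a randomly perturbed system eventually enters a prescribed set is a basic question in control and in program verification. For bounded open targets, reachability with probability one is equivalent to the existence of two certificates, a drift and a variant [2]. Kordabad, Majumdar, Motwani and Soudjani [1] asked which linear systems $x_{k+1}=Ax_k+Bw_k$ have such certificates. Their answer is spectral: $A$ must be power bounded, with at most two eigenvalues on the unit circle. Their critical case assumes an invertible $B$ and a third moment, and the case of rank-deficient $B$ is left open.

This threshold originates in the Chung–Fuchs theorem for random walks [3]. For linear differential equations driven by Gaussian white noise, including degenerate noise, spectral recurrence criteria go back to [4]–[7]. Certificates for the non-degenerate case were recently constructed in [8]. These results concern returns to bounded sets.

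Many specifications, however, constrain an output or impose a few linear inequalities, and so define unbounded targets. For lattice random walks, where $A=I$, such targets are covered by Wiener's test [9], which Uchiyama [10] extended to all aperiodic walks with zero mean and finite variance. Polyhedral targets and guards have also been studied for deterministic linear loops [11], [12]. To our knowledge, no explicit criterion was available for general finite-variance noise when $A$ has rotations or Jordan blocks.

**Contribution.** We attach an integer index $\kappa$ to each open polyhedron. Under the noise assumptions stated in the abstract, we prove the following.

(i) If $(A,B)$ is stabilizable and $\rho(A)\le1$, an open polyhedron containing the origin is almost surely reachable if and only if $\kappa\le2$. Finite unions of open polyhedra in any position are also characterized (Theorem 9).

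(ii) For every stabilizable pair we give a sufficient condition for reaching such a union. It is necessary whenever each non-semisimple eigenvalue of modulus greater than one has a positive real power (Theorem 12).

(iii) For bounded open targets we characterize almost sure reachability for every pair $(A,B)$ (Corollary 13). This settles the open case of [1] and removes its third-moment assumption.

No density is assumed for the noise.

**Outline.** Section II fixes the setting. Section III defines the index and shows why the spectrum alone cannot decide unbounded targets. Section IV proves the characterization, and Section V lists the remaining questions.

**Notation.** We write $\rho(A)$ for the spectral radius, $\pi_V$ for the orthogonal projection onto $V$, and $F\ominus L$ for the orthogonal complement of $L$ in $F$. The positive constants $c$ and $C$ may change from line to line. We put $a_k:=\lceil\ln^2k\rceil$, so that $e^{-ca_k}$ decays faster than every power of $k$. A set $\Lambda\subseteq\mathbb N_{\ge0}$ has *bounded gaps* if, for some $g$, it meets every block of $g$ consecutive non-negative integers.

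## II. Preliminaries and Problem Statement

Consider the system
$$x_{k+1}=Ax_k+Bw_k,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.\tag{1}$$
Throughout, we use the standing noise assumptions of [1]. The $w_k$ are i.i.d., their law $\mu$ has zero mean and finite covariance $\Sigma_w\succ0$, and $\operatorname{supp}\mu$ contains an open ball centered at the origin. The characteristic function then satisfies $|\hat\mu(s)|<1$ for $s\neq0$. Together with its expansion at zero, this gives for every $T$ a constant $c>0$ with
$$|\hat\mu(s)|\le e^{-c\|s\|^2},\qquad\|s\|\le T.\tag{2}$$

**Almost Sure Reachability Problem.** Given an open set $G\subseteq\mathbb R^n$, decide whether $\mathbb P(\exists k\ge0:x_k\in G)=1$ for every $x_0\in\mathbb R^n$.

By the Markov property, an almost surely reachable set is almost surely visited infinitely often. The result that we extend is the following.

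**Theorem 1** ([1]). *Let $G$ be bounded and open, with $0\in G$. Then $G$ is almost surely reachable if $\rho(A)<1$. It is not if $\rho(A)>1$, or if an eigenvalue of modulus one has a Jordan block of size greater than one. In the remaining case, suppose that $B$ is square and invertible and that $\mathbb E\|w_0\|^3<\infty$. Then $G$ is almost surely reachable if and only if $A$ has at most two eigenvalues of modulus one, counted with multiplicity.*

Our proofs do not use this theorem.

**Decomposition of the state.** Write $\mathbb R^n=E_s\oplus E_c\oplus E_u$, where the three invariant subspaces correspond to the eigenvalues with $|\lambda|<1$, $|\lambda|=1$ and $|\lambda|>1$. Accordingly, $x_k=y_k+z_k+u_k$, and the blocks of $A$ and $B$ carry the subscripts $s,c,u$. The pair $(A,B)$ is *stabilizable* if $\operatorname{rank}[\lambda I-A,\ B]=n$ whenever $|\lambda|\ge1$. Then $(A_c,B_c)$ and $(A_u,B_u)$ are controllable.

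Let $\nu$ be the law of $\sum_{j\ge0}A_s^jB_sw_j$, and let $S:=\operatorname{supp}\nu$. Stationarity of $\nu$ gives $A_sS+B_s\operatorname{supp}\mu\subseteq S$. Since $S$ is closed and $0\in\operatorname{supp}\mu$, it follows that $0\in S$. In particular, if $y_0=0$, then almost surely $y_k\in S$ for all $k$.

**Jordan levels.** On the complex generalized eigenspace of each $\lambda$ with $|\lambda|\ge1$, put
$$R:=(\lambda/|\lambda|)I,\qquad N:=A/\lambda-I.$$
This defines commuting real maps on $E_c\oplus E_u$, with $N$ nilpotent and $A_c=R(I+N)$. Choose a basis of Jordan chains $e,Ne,N^2e,\dots$ in each of these eigenspaces, real for real $\lambda$ and conjugate for conjugate eigenvalues. We use the inner product in which the corresponding real basis, completed by a basis of $E_s$, is orthonormal. Then $R$ is orthogonal, and the closure $\mathbb T$ of $\{R^k:k\ge0\}$ is a compact abelian group.

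Let $Z_j$ be spanned by the real and imaginary parts of the chain vectors $N^je$ with $|\lambda|=1$. Then $E_c=Z_0\oplus\dots\oplus Z_r$ orthogonally, $RZ_j=Z_j$ and $NZ_j=Z_{j+1}$. For $j\ge1$, the map $N^\top$ sends $Z_j$ isometrically into $Z_{j-1}$. The subspaces
$$F_j:=N^jE_c=Z_j\oplus\dots\oplus Z_r$$
do not depend on the choice of chains.

Let $\mathcal B$ be the closed unit ball of $E_c$, and let $D_k$ multiply $Z_j$ by $k^{j+1/2}$. Since $D_k^{-1}ND_k=N/k$, we have
$$D_k^{-1}A_c^jD_k=R^j(I+N/k)^j,\tag{3}$$
which is bounded uniformly over $|j|\le k$.

## III. The Limitations of Spectral Criteria

An open polyhedron is a set $P=\{x:h_l(x)<b_l\text{ for all }l\}$ given by finitely many linear functionals. Call a constraint *slow* if $h_l$ vanishes on $E_u$, and *fast* otherwise. If $\rho(A)\le1$, all constraints are slow. Let $P^{\rm sl}\subseteq E_s\oplus E_c$ be the set defined by the slow constraints, and put
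$$K:=\{z\in E_c:h_l(z)\le0\text{ for all slow }l\},\qquad d_j:=\dim F_j-\dim(K\cap F_j).$$
The **index** of $P$ is
$$\kappa(P):=d_0+2\sum_{j\ge1}d_j.\tag{4}$$
We call $P$ **admissible** if $\kappa(P)\le2$ and $P^{\rm sl}$ meets $S+E_c$. The second condition holds whenever $0\in P$.

Suppose that $\rho(A)\le1$ and that $P$ is bounded and nonempty. Then $K=\{0\}$, and $\kappa(P)$ is the sum of the squared sizes of the complex Jordan blocks on the unit circle. Thus $\kappa\le2$ reduces to the spectral condition of Theorem 1. Unbounded targets behave differently, as the following applications of Theorems 9 and 12 show.

**Example 1.** For the double integrator $p_{k+1}=p_k+q_k$, $q_{k+1}=q_k+w_k$, the space $F_1$ is the $p$-axis.

| Target | $d_0$ | $d_1$ | $\kappa$ | Almost surely reachable |
|---|---|---|---|---|
| $-1<q<1$ | 1 | 0 | 1 | yes |
| $-q<p<q$ | 0 | 1 | 2 | yes |
| $-1<p<1$ | 1 | 1 | 3 | no |
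| $-1<p,q<1$ | 2 | 1 | 4 | no |

For the triple integrator with position $p$, velocity $q$ and noise-driven acceleration $s$, the cone $|p|<q$ has index $2$ and is almost surely reachable. The cone $|p|<s$ has index $4$ and is not.

Fast constraints are governed by their dominant terms, as in the analysis of deterministic loops [12]. For $\varrho>1$, let $\Pi_\varrho$ be the spectral projection for the eigenvalues of modulus $\varrho$. For a fast constraint $h$, let $(\varrho,j)$ be the lexicographically largest pair with $hN^j\Pi_\varrho\ne0$, and put $h^\sharp:=hN^j\Pi_\varrho$. Define
$$\Omega(P):=\{v\in E_u:\ \exists k\ge0\text{ such that }h_l^\sharp(R^kv)<0\text{ for all fast }l\}.\tag{5}$$
If there are no fast constraints, then $\Omega(P)=E_u$. Our results hold for any choice of inequalities describing $P$.

**Example 2.** Let $x_{k+1}=\lambda x_k+w_k$ and $P=(1,\infty)$, so that $\kappa(P)=0$. For $\lambda=-2$, the set $\Omega(P)=\mathbb R\setminus\{0\}$ is dense and $P$ is almost surely reachable. For $\lambda=2$, we have $\Omega(P)=(0,\infty)$ and reachability fails.

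## IV. Almost Sure Reachability of Polyhedral Targets

We assume that $(A,B)$ is stabilizable until Corollary 13. We first recall three classical tools and prove four lemmas on $(y_k,z_k)$. We then treat $\rho(A)\le1$, and finally add the unstable modes.

**Theorem 2** (Hoffman [13]). *For finitely many linear functionals $g_l$ there is $C$ such that the distance from any $z$ to $\{g_l\le0\text{ for all }l\}$ is at most $C\max_l\max(g_l(z),0)$.*

**Theorem 3** (Esseen [14]). *For every random vector $X$ in $\mathbb R^p$ and every $\omega>0$,*
$$\sup_b\mathbb P(\|X-b\|\le\omega)\le C_p\,\omega^p\int_{\|t\|\le1/\omega}\big|\mathbb Ee^{\mathrm i\langle t,X\rangle}\big|\,dt.$$

**Theorem 4** (Kochen–Stone [15]). *If $\sum_k\mathbb P(\mathcal A_k)=\infty$, then*
$$\mathbb P(\mathcal A_k\text{ infinitely often})\ge\limsup_{J\to\infty}\frac{\big(\sum_{k\le J}\mathbb P(\mathcal A_k)\big)^2}{\sum_{k,k'\le J}\mathbb P(\mathcal A_k\cap\mathcal A_{k'})}.$$

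The normalization in the first lemma is familiar from autoregressions with unit roots [16].

**Lemma 5.** *Put $\xi_k:=D_k^{-1}z_k$ and $M_{k,j}:=D_k^{-1}A_c^jB_c$ for $0\le j<k$.*

*(a) We have $\|M_{k,j}\|\le Ck^{-1/2}$, and $\sum_{j<k}M_{k,j}\Sigma_wM_{k,j}^\top$ converges to a matrix $W\succ0$.*

*(b) For every $x_0$, the law of $(y_k,\xi_k)$ converges to $\nu\otimes\mathcal N(0,W)$.*

*(c) For every $x_0$, almost surely $\|\xi_k\|=O(\ln k)$.*

*Proof.* (a) Let $B_0:=\pi_{Z_0}B_c$. By (3), uniformly in $j<k$,
$$\sqrt k\,M_{k,j}=e^{jN/k}R^jB_0+O(1/k).$$
The powers of $R$ are equidistributed in $\mathbb T$ for its Haar measure. Approximating $s\mapsto e^{sN}$ by step functions, we obtain the limit
$$W=\int_0^1e^{sN}\bar\Sigma e^{sN^\top}ds,\qquad\bar\Sigma:=\int_{\mathbb T}gB_0\Sigma_wB_0^\top g^\top dg.$$
The pair $(R|_{Z_0},B_0)$ is the quotient of $(A_c,B_c)$ by $F_1$, so it is controllable. Hence $\bar\Sigma$ has range $Z_0$. If $t^\top Wt=0$, then $t$ is orthogonal to $e^{sN}Z_0$ for all $s\in[0,1]$. It is then orthogonal to every $N^jZ_0=Z_j$, so $t=0$.

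(b) The contributions of $x_0$ tend to zero, by stability of $A_s$ and by (3). The last $a_k$ noise terms determine $y_k$ up to $o(1)$ in $L^2$, and contribute $o(1)$ in $L^2$ to $\xi_k$. The earlier terms are independent of them. By (a) and the Lindeberg–Feller theorem, the contribution of the earlier terms to $\xi_k$ converges to $\mathcal N(0,W)$.

(c) Write $z_k=A_c^k(z_0+X_k)$ with the martingale $X_k:=\sum_{j<k}A_c^{-1-j}B_cw_j$, and let $J=2^i$. By (3) and Doob's inequality, $\mathbb E\max_{k\le J}\|D_J^{-1}X_k\|^2\le C$. Moreover, $\|D_k^{-1}A_c^kD_J\|\le C$ for $J/2\le k\le J$. Thus $\mathbb P(\max_{J/2\le k\le J}\|\xi_k\|>i)\le C/i^2$, and the Borel–Cantelli lemma applies. ∎

The joint characteristic function of $(y_k,z_k)$ at $(\alpha,t)$ has modulus
$$\Psi_k(\alpha,t)=\prod_{j<k}|\hat\mu(\sigma_j+\tau_j)|,\qquad\sigma_j:=(A_s^jB_s)^\top\alpha,\quad\tau_j:=(A_c^jB_c)^\top t,$$
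which does not depend on $x_0$. With Jordan blocks, the $\tau_j$ can leave every bounded set, so (2) does not apply to all factors. We stop the product before this happens.

**Lemma 6.** *For every $T>0$ there are $c,C,k_0$ such that*
$$\Psi_k(\alpha,t)\le C\big(e^{-c\|D_kt\|^2}+e^{-ca}\big)$$
*for all integers $k\ge a\ge k_0$, whenever $\|\alpha\|\le T$ and $\|D_at\|\le T\sqrt a$. The bound remains valid if any one factor of $\Psi_k$ is omitted.*

*Proof.* The function $\gamma(b):=\|D_bt\|/\sqrt b$ satisfies $\gamma(b+1)\le2^r\gamma(b)$. Let $b$ be the largest integer in $[a,k]$ with $\gamma(b)\le T$. Then either $b=k$, or $\|D_bt\|^2\ge4^{-r}T^2a$.

For $j<b$ we have $\tau_j=M_{b,j}^\top D_bt$. For $k_0$ large, Lemma 5(a) therefore gives
$$\|\tau_j\|\le C,\qquad\sum_{j<b}\|\tau_j\|^2\ge c\|D_bt\|^2.$$
Also $\sum_j\|\sigma_j\|^2\le C$ and $\|\sigma_j+\tau_j\|^2\ge\frac12\|\tau_j\|^2-\|\sigma_j\|^2$. Apply (2) to the factors with $j<b$, and bound the others by one. This gives $\Psi_k\le Ce^{-c\|D_bt\|^2}$, which proves the claim. Omitting one factor changes the exponent in this estimate by a bounded amount. ∎

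**Lemma 7.** *Let $Q_k:=a_k^{-1/2}D_{a_k}\mathcal B$. The following bounds hold for all large $k$, uniformly in $x_0$. They also hold conditionally on any single $w_i$.*

*(a) For every compact $E\subseteq E_c$, we have $\mathbb P(z_k\in E)\le C\operatorname{vol}(E+Q_k)/\det D_k$.*

*(b) For a $p$-dimensional subspace $V\subseteq Z_\ell$ and every $\omega\ge a_k^\ell$, we have $\mathbb P(\|\pi_Vz_k\|\le\omega)\le C(\omega k^{-\ell-1/2})^p$.*

*Proof.* Apply Theorem 3 to $\sqrt{a_k}D_{a_k}^{-1}z_k$ with radius one, and use Lemma 6 with $a=a_k$. This yields
$$\sup_\zeta\mathbb P(z_k\in\zeta+Q_k)\le C\operatorname{vol}(Q_k)/\det D_k+Ce^{-ca_k}.$$
The last term is absorbed by the preceding one. Integration over $\zeta\in E+Q_k$ proves (a). The same argument for $\pi_Vz_k$, with radius $\omega$, proves (b). Conditioning on $w_i$ removes at most one factor of $\Psi_k$. ∎

For the lower bound, fix a $p$-dimensional subspace $V\subseteq Z_\ell$ and put
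$$\omega_k:=\begin{cases}1,&\ell=0,\\k^{\ell-1/2},&\ell\ge1,\end{cases}\qquad\varepsilon_k:=\omega_kk^{-\ell-1/2}.\tag{6}$$
Let $T_k$ act as $\omega_kI$ on $V$ and as $D_k$ on $V^\perp:=E_c\ominus V$. The next lemma is a local limit estimate along $V$. Its proof uses the smoothing method in [17, Ch. 10].

**Lemma 8.** *If an open set $O\subseteq E_s\times E_c$ meets $S\times E_c$, there is $c>0$ such that, for every $x_0$,*
$$\liminf_{k\to\infty}\varepsilon_k^{-p}\,\mathbb P\big((y_k,T_k^{-1}z_k)\in O\big)\ge c.$$

*Proof.* For $p=0$ this follows from Lemma 5(b). Otherwise, let $q$ be a product of Fejér kernels on $V$. It is bounded, integrable and positive almost everywhere. Moreover, $q(\eta)=\int_V\tilde q(\tau)e^{\mathrm i\langle\tau,\eta\rangle}d\tau$ with $\tilde q$ continuous and compactly supported.

Let $\mathfrak m_k$ be the law of $(y_k,T_k^{-1}z_k)$ multiplied by the weight $(y,\eta)\mapsto\varepsilon_k^{-p}q(\pi_V\eta)$. Fix $\alpha\in E_s$, $\beta\in V$ and $\beta'\in V^\perp$. After the substitution $\tau=\varepsilon_ks-\beta$, the Fourier transform of $\mathfrak m_k$ at $(\alpha,\beta+\beta')$ equals
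$$\int_V\tilde q(\varepsilon_ks-\beta)\;\mathbb Ee^{\mathrm i\langle\alpha,y_k\rangle+\mathrm i\langle\beta'+s,\xi_k\rangle}\,ds.\tag{7}$$
Only the region $\|s\|\le C/\varepsilon_k$ contributes. There, $t:=D_k^{-1}(\beta'+s)$ satisfies
$$a_k^{-1/2}\|D_{a_k}t\|\le k^{-1/2}\big(\|\beta'\|+(a_k/k)^\ell\|s\|\big)\le C$$
in both cases of (6). By Lemma 6, the integrand is bounded by $C(e^{-c\|s\|^2}+e^{-ca_k})$. The second term has integral $o(1)$ over the region. By Lemma 5(b), (7) therefore converges to
$$\tilde q(-\beta)\,\hat\nu(\alpha)\int_Ve^{-\frac12(\beta'+s)^\top W(\beta'+s)}ds.$$

Let $\phi_W$ be the density of $\mathcal N(0,W)$. By Fourier inversion on $V$, the limit is the transform of the finite measure
$$\mathfrak m:=\nu(dy)\,q(\pi_V\eta)\,\phi_W(\pi_{V^\perp}\eta)\,d\eta.$$
Lévy's continuity theorem gives $\liminf\mathfrak m_k(O)\ge\mathfrak m(O)>0$. We may take $c=\mathfrak m(O)/\sup q$. ∎

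We can now state the first main result.

**Theorem 9.** *Let $(A,B)$ be stabilizable with $\rho(A)\le1$. Let $P$ be an open polyhedron, and let $x_0$ be arbitrary.*

*(a) If $\kappa(P)\ge3$, then almost surely $P$ is visited only finitely often.*

*(b) If $P$ is admissible and $\Lambda$ has bounded gaps, then almost surely $x_k\in P$ for infinitely many $k\in\Lambda$.*

*(c) A finite union of open polyhedra is almost surely reachable if and only if one of them is admissible.*

*Proof.* Put $\kappa:=\kappa(P)$ and $L_j:=\operatorname{span}(K\cap F_j)$. Then $L_0\supseteq\dots\supseteq L_{r+1}=\{0\}$ and $d_j=\dim F_j-\dim L_j$.

**Part A: $\kappa\ge3$.** In this part, constants may depend on $x_0$. Choose $\theta\in(0,1)$ with $\|A_s^i\|\le C\theta^{2i}$, and put
$$Y_{k,i}:=\theta^i(1+\|w_{k-1-i}\|),\qquad0\le i<k.$$
Then $Y_{k,0}\ge1$ and $1+\|y_k\|\le C\max_iY_{k,i}$. If $x_k\in P$, then $h_l(z_k)\le C(1+\|y_k\|)$ for all $l$. Apply Theorem 2 to each cone $K\cap F_j$. It follows that, for some $i$ with $Y_{k,i}\ge1$,
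$$\operatorname{dist}(z_k,L_j)\le C\big(Y_{k,i}+\operatorname{dist}(z_k,F_j)\big),\qquad0\le j\le r+1.\tag{8}$$

*Case 1: $d_j=0$ for all $j\ge1$.* Here $L_0\supseteq F_1$, so $V:=E_c\ominus L_0$ lies in $Z_0$. It has dimension $d_0\ge3$, and (8) gives $\|\pi_Vz_k\|\le CY_{k,i}$. Apply Lemma 7(b) conditionally on $w_{k-1-i}$. The law of $Y_{k,i}$ does not depend on $k$, and $\sum_k\min\{1,(Y/\sqrt k)^3\}\le CY^2$ for $Y\ge1$. Hence
$$\sum_k\mathbb P(x_k\in P)\le C+C\sum_{i\ge0}\theta^{2i}\,\mathbb E(1+\|w_0\|)^2<\infty,$$
and the Borel–Cantelli lemma applies.

*Case 2: $d':=\sum_{j\ge1}d_j\ge1$.* Finite variance implies $\|w_k\|=o(\sqrt k)$ almost surely. With Lemma 5(c), we obtain almost surely, for all large $k$,
$$\max_iY_{k,i}\le\sqrt k,\qquad\operatorname{dist}(z_k,F_j)\le a_kk^{j-1/2}\quad(j\ge1).$$
By (8), a visit at such a time forces one of the events $\mathcal E_{k,i}:=\{1\le Y_{k,i}\le\sqrt k,\ z_k\in E_k(Y_{k,i})\}$, where
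$$E_k(Y):=\{z:\operatorname{dist}(z,L_0)\le CY,\ \ \operatorname{dist}(z,L_j)\le Ca_kk^{j-1/2}\ \ (1\le j\le r+1)\}.$$

Since $Q_k\subseteq a_k^r\mathcal B$, a point of $E_k(Y)+Q_k$ has a component of norm at most $Ca_k^rY$ in $E_c\ominus L_0$. Its component in $L_j\ominus L_{j+1}$ has norm at most $Ca_k^{r+1}k^{j+1/2}$. Therefore
$$\operatorname{vol}(E_k(Y)+Q_k)\le Ca_k^C\,Y^{d_0}\,k^{\frac12\dim L_0+\sum_{j\ge1}\dim L_j}.$$
On the other hand, $\det D_k=k^{\frac12\dim F_0+\sum_{j\ge1}\dim F_j}$. On $\{1\le Y_{k,i}\le\sqrt k\}$, Lemma 7(a) now gives
$$\mathbb P(\mathcal E_{k,i}\mid w_{k-1-i})\le Ca_k^C\,(Y_{k,i}/\sqrt k)^{d_0}\,k^{-d'}\le Ca_k^C\,Y_{k,i}\,k^{-3/2}.$$
The last step uses that $\kappa\ge3$ forces $d_0\ge1$ or $d'\ge2$. As $\mathbb EY_{k,i}\le C\theta^i$, the probabilities $\mathbb P(\mathcal E_{k,i})$ are summable over $k$ and $i$. This proves (a).

**Part B: $P$ is admissible.** At most one of the $d_j$ is nonzero. Call its position $\ell$, with $\ell=0$ if all vanish. Since $L_\ell\supseteq L_{\ell+1}=F_{\ell+1}$, the space $V:=F_\ell\ominus L_\ell$ lies in $Z_\ell$. Its dimension is $p=d_\ell$, and $p=1$ if $\ell\ge1$. In the notation (6), we have $\varepsilon_k^p=k^{-\kappa/2}$. In this part, constants do not depend on $x_0$.

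**Step 1: Events that force a visit.** Choose $y_*\in S$ and $z_*\in E_c$ with $y_*+z_*\in P$, and choose $e_j$ in the relative interior of $K\cap F_j$. Take $\delta>0$ so small that $e_j+(\delta\mathcal B\cap L_j)\subseteq K$ for all $j$, and $y+z_*+\delta\mathcal B\subseteq P$ whenever $\|y-y_*\|<\delta$.

We have $Z_j\cap V^\perp\subseteq L_j$ for all $j$, and $V\subseteq F_{\ell-1}=L_{\ell-1}$ if $\ell\ge1$. The definition of $T_k$ therefore gives
$$T_k\mathcal B\subseteq\mathcal B+\sum_jk^{j+1/2}(\mathcal B\cap L_j).$$
Put $\zeta_k:=z_*+\sum_jk^{j+1/2}e_j$. Since $K$ is a convex cone and $P+K\subseteq P$,
$$y+\zeta_k+\delta T_k\mathcal B\subseteq P\quad\text{whenever }\|y-y_*\|<\delta.\tag{9}$$

The vectors $D_k^{-1}\zeta_k$ converge, because $e_j\in F_j$. Moreover, $e_j\perp V$ for $j\ge\ell$, so $\omega_k^{-1}\pi_V\zeta_k$ converges as well. Hence $T_k^{-1}\zeta_k$ has a limit $\eta_*$. By (9), for large $k$ the event
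$$\mathcal A_k:=\{\|y_k-y_*\|<\delta,\ \|T_k^{-1}z_k-\eta_*\|<\delta/2\}$$
implies $x_k\in P$. For large $k$ we also have $Q_k\subseteq T_k\mathcal B$. Lemmas 8 and 7(a) thus yield
$$\liminf_{k\to\infty}k^{\kappa/2}\,\mathbb P(\mathcal A_k)\ge c,\qquad\mathbb P(\mathcal A_k)\le Ck^{-\kappa/2}.\tag{10}$$

**Step 2: Correlations.** We claim that, for all large $k$ and all $j\ge1$,
$$\mathbb P(\mathcal A_k\cap\mathcal A_{k+j})\le C(kj)^{-\kappa/2}.\tag{11}$$
On $\mathcal A_{k+j}$ we have $\|\pi_Vz_{k+j}\|\le C\omega_{k+j}$. If $\ell=0$ or $j\ge k$, then $\omega_{k+j}\le C\omega_j$. In these cases (11) follows from (10), the Markov property and Lemma 7(b) at time $j$. Bounded values of $j$ are covered by enlarging $C$.

It remains to treat $\ell\ge1$ and $j<k$, where $\kappa=2$. Let the unit vector $f$ span $V$. On $\mathcal A_k\cap\mathcal A_{k+j}$, the pair $(\langle f,z_k\rangle,\langle f,z_{k+j}\rangle)$ has norm at most $C\omega_k$. By Theorem 3, the probability in (11) is at most
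$$C\omega_k^2\iint_{|t_1|,|t_2|\le1/\omega_k}\Psi_k(0,t)\,\Psi_j(0,t_2f)\,dt_1dt_2,\qquad t:=t_1f+t_2(A_c^j)^\top f.\tag{12}$$
Here
$$(A_c^j)^\top f=\sum_{i=0}^{\ell}\binom ji(N^\top)^iR^{-j}f,\tag{13}$$
and the $i$-th term lies in $Z_{\ell-i}$. Put $a=a_k$. For large $k$ we have $a^\ell\le\omega_k$ and $a\le\sqrt k$. We split the domain of integration in two.

If $|t_2|>j^{-\ell}$, then $j^\ell>\omega_k$, so $j>\sqrt k\ge a$. Also $\|D_jt_2f\|^2>j\ge a$ and $\|D_at_2f\|\le\sqrt a$. Lemma 6 gives $\Psi_j(0,t_2f)\le Ce^{-ca}$.

If $|t_2|\le j^{-\ell}$, then (13) gives
$$a^{-1/2}\|D_at\|\le|t_1|a^\ell+C|t_2|\max(a,j)^\ell\le C,$$
so Lemma 6 applies to $\Psi_k(0,t)$. Keeping only the components of $t$ along $f$ and in $Z_{\ell-1}$, we find
$$\|D_kt\|^2\ge k^{2\ell+1}\big(t_1+t_2\langle f,R^{-j}f\rangle\big)^2+k^{2\ell-1}j^2t_2^2.$$
The integral of $e^{-c\|D_kt\|^2}$ over $\mathbb R^2$ is therefore at most $Ck^{-2\ell}/j$.

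Since $\omega_k^2=k^{2\ell-1}$, expression (12) is at most $C/(kj)+Ce^{-ca_k}$. As $j<k$, this proves (11).

**Step 3: Probability one.** Let $\Lambda$ meet every block of $g$ consecutive non-negative integers. Put $s_J:=\sum_{k=1}^Jk^{-\kappa/2}$, which diverges because $\kappa\le2$. By (10) and (11), for large $J$,
$$\sum_{k\in\Lambda,\,k\le J}\mathbb P(\mathcal A_k)\ge cs_J/g,\qquad\sum_{k,k'\le J}\mathbb P(\mathcal A_k\cap\mathcal A_{k'})\le Cs_J^2.$$
Let $\mathcal I$ be the event that $x_k\in P$ for infinitely many $k\in\Lambda$. Theorem 4 gives $\mathbb P(\mathcal I)\ge c/g^2$, for every $x_0$ and every such $\Lambda$. Shifts of $\Lambda$ have the same gap bound, so the Markov property gives $\mathbb P(\mathcal I\mid x_0,\dots,x_k)\ge c/g^2$ for all $k$. By Lévy's zero–one law, the left side converges to $\mathbf 1_{\mathcal I}$. Hence $\mathbb P(\mathcal I)=1$, which proves (b).

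**Part C: Finite unions.** Sufficiency follows from (b). If no polyhedron is admissible, start from $x_0=0$. Those that miss $S+E_c$ are almost surely never visited. The others are visited finitely often, by (a). ∎

We now add the unstable modes. Define
$$v:=u_0+\sum_{j\ge0}A_u^{-1-j}B_uw_j.$$
Then $u_k-A_u^kv=-\sum_{j\ge k}A_u^{k-1-j}B_uw_j$. Since $\|w_j\|=o(\sqrt j)$, almost surely
$$\|x_k-A_u^kv\|=O(k^C).\tag{14}$$

**Lemma 10.** *Suppose that $E_u\ne\{0\}$.*

*(a) Every proper algebraic subset of $E_u$ contains $v$ with probability zero.*

*(b) Let $g_k$ be deterministic linear functionals of norm one on $E_u$, and let $\sigma\in(0,1)$. Then almost surely $|g_k(v)|>\sigma^k$ for all large $k$.*

*Proof.* (a) We use Furstenberg's maximal-mass argument [18]. By translation, assume $u_0=0$. The law of $v$ is then stationary for the random affine bijection $\chi_w(u):=A_u^{-1}(u+B_uw)$.

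Suppose that some proper irreducible algebraic set has positive mass, and consider those of the least dimension for which this happens. Two distinct such sets meet in a null set. The maximal mass among them is therefore attained, and by finitely many of them. Let $\mathcal Z$ be the union of these maximizers.

By stationarity and maximality, $\chi_w$ permutes the maximizers for almost every $w$. As $\mathcal Z$ is closed, $\chi_w(\mathcal Z)\subseteq\mathcal Z$ for all $w\in\operatorname{supp}\mu$. Compose $n$ such maps, with each $w$ ranging over a ball. Controllability shows that $\mathcal Z$ has an interior point, a contradiction.

(b) Put $\mathcal Q(s):=\sup_{\|g\|=1,\,b}\mathbb P(|g(v)-b|\le s)$. By (a) and compactness, $\mathcal Q(s)\to0$ as $s\to0$. Fix $s_0>0$ with $\mathcal Q(3s_0)\le1/4$.

Write $v=v^{(i)}+A_u^{-i}v'$, where $v^{(i)}$ depends on $w_0,\dots,w_{i-1}$, and $v'$ is independent of it and distributed as $v-u_0$. Then $\beta_i:=\mathbb P(\|A_u^{-i}v'\|>s_0)\le Ce^{-ci}$. For large $i$, the event $\{|g(v^{(i)})-b|\le2s_0\}$ has probability at most $1/4+\beta_i\le1/2$. Condition on $v^{(i)}$ within this event, and use $\|gA_u^{-i}\|\ge\|A_u\|^{-i}$. This gives
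$$\mathcal Q(s)\le\beta_i+\tfrac12\mathcal Q(\|A_u\|^is),\qquad s\le s_0.$$
After $i$ iterations, $\mathcal Q(s_0\|A_u\|^{-i^2})\le2\beta_i+2^{-i}$. Hence $\mathcal Q(\sigma^k)\le Ce^{-c\sqrt k}$, which is summable. ∎

The following assumption is needed only for necessity. It holds if $\rho(A)\le1$, if $A$ is diagonalizable over $\mathbb C$, or if the eigenvalues outside the unit disc are real.

**Assumption 11.** *If an eigenvalue $\lambda$ with $|\lambda|>1$ has a Jordan block of size greater than one, then $\lambda/|\lambda|$ is a root of unity.*

**Theorem 12.** *Let $(A,B)$ be stabilizable, and let $G$ be a finite union of open polyhedra $P_i$. If*
$$\bigcup_{i:\ P_i\text{ admissible}}\Omega(P_i)\quad\text{is dense in }E_u,\tag{15}$$
*then $G$ is almost surely reachable. Under Assumption 11, condition (15) is also necessary.*

*Proof.* For $E_u=\{0\}$ this is Theorem 9(c), so let $E_u\neq\{0\}$. We have $A_u^k=\sum_{\varrho,j}\varrho^k\binom kjN^j\Pi_\varrho R^k$. For a fast constraint $h(x)<b$ with leading pair $(\varrho,j)$, equation (14) gives
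$$h(x_k)-b=\varrho^k\binom kj\big(h^\sharp(R^kv)+\Delta_k\big).\tag{16}$$
Almost surely $\Delta_k\to0$, and the convergence is exponential, with a deterministic rate, if $j=0$.

**Part A: Sufficiency.** The inequalities in (5) are strict, so $R^k$ can be replaced there by an arbitrary element of $\mathbb T$. A closed subgroup of a torus is defined by finitely many monomial equations. By the Tarski–Seidenberg theorem, each $\Omega(P_i)$ is thus semialgebraic. The complement of the union in (15) is semialgebraic with empty interior, so it lies in a proper algebraic set. By Lemma 10(a), almost surely $v\in\Omega(P_i)$ for some admissible $P_i$.

Each of the countably many sets $\Lambda_{k_1,J}:=\{k:\|R^k-R^{k_1}\|<1/J\}$ has bounded gaps, by compactness of $\mathbb T$. Apply Theorem 9(b) to the subsystem $y_k+z_k$. Almost surely, this subsystem visits $P_i^{\rm sl}$ infinitely often along each of these sets, for every admissible $P_i$.

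Fix a trajectory with these properties. Choose an admissible $P_i$ and a time $k_1$ at which $v$ satisfies the inequalities in (5). For large $J$, every $h_l^\sharp(R^kv)$ stays below a negative constant on $\Lambda_{k_1,J}$. By (16), the fast constraints of $P_i$ hold at all large times in this set. Hence $P_i$ is visited.

**Part B: Necessity.** We claim that, almost surely, $h^\sharp(R^kv)$ is nonzero and has the sign of $h(x_k)-b$ for all large $k$. If $j=0$, this follows from (16) and Lemma 10(b) with $\sigma$ close to one. If $j\ge1$, Assumption 11 makes the nonzero functionals $h^\sharp R^k$ periodic in $k$. Their finitely many values at $v$ are nonzero by Lemma 10(a), and the claim follows again. Thus, almost surely on $\{v\notin\Omega(P_i)\}$, the polyhedron $P_i$ is visited finitely often.

If (15) fails, some nonempty open set $O\subseteq E_u$ misses the union. Choose $x_0=u_0\in E_u$ with $\mathbb P(v\in O)>0$. On this event, every admissible $P_i$ is visited finitely often. The same holds for the other $P_i$, by Theorem 9(a) for the subsystem $y_k+z_k$ or because $y_k\in S$. Hence $G$ is not almost surely reachable. ∎

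Bounded targets and output targets do not require Assumption 11.

**Corollary 13.** *(a) Let $A$ and $B$ be arbitrary. A bounded open set $G$ is almost surely reachable if and only if all of the following hold:*

- *$(A,B)$ is stabilizable and $\rho(A)\le1$;*
- *the eigenvalues of modulus one are semisimple, and there are at most two of them, counted with multiplicity;*
- *$G$ meets $S+E_c$, which is automatic if $0\in G$.*

*(b) Let $(A,B)$ be stabilizable, let $H$ be an output matrix, and let $G_0$ be a bounded open neighborhood of the origin in the output space. Then $\{x:Hx\in G_0\}$ is almost surely reachable if and only if*
$$HE_u=HF_1=\{0\}\quad\text{and}\quad\dim HE_c\le2.$$

*Proof.* (b) If a row $h$ of $H$ is nonzero on $E_u$, then $\|hA_u^k\|$ grows exponentially. By (14) and Lemma 10(b), almost surely $|h(x_k)|\to\infty$, so reachability fails.

Now let $HE_u=\{0\}$. The target lies between two polyhedra of the form $\{\|Hx\|_\infty<b\}$ with $b>0$. Both have only slow constraints, with $d_j=\dim HF_j$. Since $d_0\ge d_1\ge\cdots$, their index is at most two exactly when $d_1=0$ and $d_0\le2$. Apply Theorem 9 to $y_k+z_k$.

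(a) If $(A,B)$ is not stabilizable, there is a complex row vector $g\neq0$ with $gA=\lambda g$, $gB=0$ and $|\lambda|\ge1$. Then $|gx_k|\ge|gx_0|$, so $G$ is never reached from a suitable $x_0$. For a stabilizable pair, part (b) with $H=I$, applied to a ball containing $G$, shows that the spectral conditions are necessary. Starting from $x_0=0$ then shows that $G$ must meet $S+E_c$.

Conversely, under the three conditions, $G$ contains an open cube centered at a point of $S+E_c$. This cube has index $\dim E_c\le2$, so Theorem 9 applies. ∎

Part (a) contains Theorem 1, since $(A,B)$ is stabilizable whenever $B$ is invertible or $\rho(A)<1$. By the equivalence in [2], it also identifies all pairs $(A,B)$ that have a drift and a variant for a given bounded open target.

Finite variance cannot be replaced by any moment of lower order. Indeed, a planar walk with isotropic stable steps of exponent in $(1,2)$ is transient by the criterion of [3], although a square has index two. Assumption 11 cannot be removed either.

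**Example 3.** On $\mathbb C^2\cong\mathbb R^4$, consider
$$p_{k+1}=\lambda(p_k+q_k)+w_k',\qquad q_{k+1}=\lambda q_k+w_k'',$$
with standard Gaussian noise, $\lambda=2e^{2\pi\mathrm i\vartheta}$ and $\vartheta$ irrational. Let $P=\{\operatorname{Re}p<0<\operatorname{Re}q\}$. The two dominant terms are $\operatorname{Re}q$ and $-\operatorname{Re}q$, so $\Omega(P)=\emptyset$. We show that $P$ is nevertheless almost surely reachable.

Let $\{t\}\in[-\frac12,\frac12)$ represent $t$ modulo one. We use a variant of the shrinking-target property in [19]: for almost every $\varphi$, every real number is a limit point of $k\{k\vartheta+\varphi\}$.

To prove it, fix a closed interval $I$ with rational endpoints and length in $(0,1/4)$. Let $J$ be a large continued-fraction denominator of $\vartheta$. The points $k\vartheta$ with $1\le k\le J$ are $1/(2J)$-separated modulo one. For small $\epsilon>0$ depending only on $I$, the arcs $-k\vartheta+I/k$ with $(1-\epsilon)J\le k\le J$ are therefore disjoint. Their total length is at least $\epsilon|I|$. Hence the set of $\varphi$ giving a limit point in $I$ has positive measure. This set is invariant under rotation by $\vartheta$, so it has full measure by ergodicity.

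The vector $v=(v_1,v_2)$ has a density, so $\beta:=\operatorname{Im}(v_1/v_2)\neq0$ almost surely. By (14), modulo $2\pi$,
$$\arg q_k=2\pi k\vartheta+\arg v_2+o(1/k),\qquad\arg p_k=\arg q_k+\beta/k+o(1/k).$$
The property above gives a subsequence along which $\arg q_k=\operatorname{sign}(\beta)\pi/2-\beta/(2k)+o(1/k)$. Along this subsequence, $x_k\in P$ for all large $k$.

## V. Conclusion

For stabilizable linear systems with the stated finite-variance noise and $\rho(A)\le1$, almost sure reachability of an open polyhedron is decided by the index (4) and a support condition. Under Assumption 11, unstable modes add only the density condition (15). For bounded open targets the characterization holds for every pair $(A,B)$, which completes the classification begun in [1].

Three questions remain. We have not characterized unbounded targets for pairs that are not stabilizable. When Assumption 11 fails, Example 3 shows that a criterion must account for terms beyond the dominant ones. Finally, our proofs are probabilistic, and they do not produce certificates in closed form.
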